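# A Short Proof that the Elementary Set Partitioning Relaxation of the Pickup and Delivery Problem with Time Windows Implies the Fork and Reachability Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pickup and delivery problem with time windows, lower bounds are often computed from the linear programming relaxation of a set partitioning formulation. Ropke and Cordeau proved that this relaxation implies the fork and reachability inequalities when its routes are elementary. For non-elementary routes they showed that both implications can fail, whereas the strengthened precedence inequalities remain implied. This note gives a short proof of these results in their original setting, with identical vehicles, non-negative loads and travel times that obey the triangle inequality. The main simplification concerns the fork inequalities. Once the degree equations are subtracted, a fork inequality follows from the fact that every feasible route through one particular node uses an arc from a certain set. Routes no longer have to be split into subpaths, and all the implications become applications of a one-line lemma.

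**Keywords.** Pickup and delivery, set partitioning, valid inequalities, fork inequalities, hypotour inequalities.

## 1 Introduction

The Pickup and Delivery Problem with Time Windows (PDPTW) asks for least-cost vehicle routes that carry a number of loads from their origins to their destinations within given time windows and capacity limits. It models courier operations and, with additional constraints, the transportation of passengers on demand.

Exact algorithms for the problem typically work with either route variables or arc variables. Dumas et al. (1991) used a set partitioning formulation whose routes are generated by dynamic programming and may serve a request more than once, while Sol (1994) generated only elementary routes. Formulations with arc variables depend on valid inequalities. Ruland and Rodin (1997) used *precedence inequalities* for the single-vehicle case. Ropke et al. (2007) introduced the *fork inequalities* and adapted the *reachability inequalities* of Lysgaard (2006).

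Ropke and Cordeau (2008, 2009) combined the two approaches. They call the elementary pricing problem SP1 and the non-elementary one SP2. Their main theoretical result, contained in Propositions 7–10 of the 2008 report and the accompanying discussion, is the following.

**Theorem (Ropke and Cordeau).** Consider the PDPTW with identical vehicles, non-negative loads and travel times that obey the triangle inequality.

- (a) The set partitioning relaxation with SP1 routes implies the outfork, infork, basic infeasible path and reachability inequalities.
- (b) The relaxations with SP1 routes and with SP2 routes both imply the precedence and strengthened precedence inequalities.
- (c) The relaxation with SP2 routes can violate each of the families in (a).

Most of the original proof is devoted to the fork inequalities. A fork is built around a path $R$, and the proof bounds the number of fork arcs on a route by the number of nodes of $R$ that the route visits. To this end the route is cut into its maximal subpaths on the nodes of $R$, three kinds of subpath are analyzed, and the routes are finally grouped by how many nodes of $R$ they contain. I know of no other proof. All comparisons below are with the text of the 2008 report.

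The closest other work is that of Letchford and Salazar-González (2006), who showed that the set partitioning formulation of the capacitated vehicle routing problem implies certain hypotour-like inequalities. Inequalities of the hypotour type require flow on a set of edges that no feasible solution can avoid (see Naddef and Rinaldi, 2002).

The contribution of this note is to reduce each fork inequality to an inequality of that type. The tool is the familiar one of complementing with the degree equations. After this step it is enough to exhibit one arc on each route through one node, and the other visits of the route to $R$ play no role. The remaining ingredients are not new. Lemma 1 isolates a standard averaging argument that Ropke and Cordeau also use, the reachability and precedence proofs are condensed versions of theirs, and the route that proves (c) is theirs. No earlier result is used without proof.

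Section 2 sets up the two relaxations and Section 3 recalls the inequalities. The theorem is proved in Section 4, and Section 5 concludes.

## 2 Mathematical Formulation

### 2.1 Notation

There are $n$ requests. Request $i$ consists of moving a load $q_i\ge 0$ from node $i\in P=\{1,\dots,n\}$ to node $n+i\in D=\{n+1,\dots,2n\}$. Vehicles of capacity $Q$ start at node $0$ and finish at node $2n+1$. Write $C=P\cup D$ and $N=C\cup\{0,2n+1\}$. The arc set $A$ contains all ordered pairs of distinct nodes except those that enter $0$, leave $2n+1$, or have the form $(n+i,i)$ with $i\in P$. Every node has a time window, and waiting is allowed. Travel times include service times and obey the triangle inequality.

For $S\subseteq N$, the sets of arcs leaving and entering $S$ are denoted by $\delta^+(S)$ and $\delta^-(S)$. For $x\in\mathbb R^A$ and $B\subseteq A$, let $x(B)=\sum_{(u,v)\in B}x_{uv}$. By convention, $x_{uv}=0$ if $(u,v)\notin A$.

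### 2.2 Set partitioning relaxations

An *SP2 route* is a walk from $0$ to $2n+1$ that respects the time windows and the capacity, and on which, for each $i\in P$, any visits to $i$ and $n+i$ alternate, beginning with $i$ and ending with $n+i$. An *SP1 route*, or *feasible route*, is an SP2 route that repeats no node. A sequence of nodes is an *infeasible path* if it does not appear consecutively on any feasible route.

Let $\Omega$ be the set of SP1 routes or the set of SP2 routes. Suppose that route $r$ makes $a_{vr}$ visits to node $v$ and $\psi_{uvr}$ traversals of arc $(u,v)$. The constraints of the relaxation are

$$\sum_{r\in\Omega}a_{vr}y_r=1\quad\forall v\in P,\qquad\qquad y_r\ge0\quad\forall r\in\Omega. \tag{1}$$

From now on, $y$ is an arbitrary solution of (1) and $x$ is its arc flow, given by $x_{uv}=\sum_{r\in\Omega}\psi_{uvr}y_r$. The relaxation *implies* an inequality if every such $x$ satisfies it.

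Since $a_{n+i,r}=a_{ir}$, the equation in (1) holds for every $v\in C$. Each visit to such a node uses one incoming and one outgoing arc, which gives the degree equations

$$x(\delta^-(\{v\}))=x(\delta^+(\{v\}))=1\qquad\forall v\in C. \tag{2}$$

## 3 Valid Inequalities

### 3.1 Fork and infeasible path inequalities

Let $R=(k_1,\dots,k_\rho)$ be a path whose nodes lie in $C$. This condition on $R$ is implicit in Ropke and Cordeau (2008), whose equation (44) relies on it. For $R=(0)$, inequality (3) below would not be valid.

Let $S,T_1,\dots,T_\rho\subseteq N$, with $k_{h+1}\notin T_h$ for $h<\rho$. Assume that $(i,k_1,\dots,k_h,j)$ is infeasible whenever $1\le h\le\rho$, $i\in S$ and $j\in T_h$. The *outfork inequality* is

$$\sum_{i\in S}x_{i,k_1}+\sum_{h=1}^{\rho-1}x_{k_h,k_{h+1}}+\sum_{h=1}^{\rho}\sum_{j\in T_h}x_{k_h,j}\le\rho. \tag{3}$$

For its mirror image, let $S_1,\dots,S_\rho,T\subseteq N$, with $k_{h-1}\notin S_h$ for $h>1$. Assume that $(i,k_h,\dots,k_\rho,j)$ is infeasible whenever $1\le h\le\rho$, $i\in S_h$ and $j\in T$. The *infork inequality* is

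$$\sum_{h=1}^{\rho}\sum_{i\in S_h}x_{i,k_h}+\sum_{h=1}^{\rho-1}x_{k_h,k_{h+1}}+\sum_{j\in T}x_{k_\rho,j}\le\rho. \tag{4}$$

Apart from the stated conditions, the node sets may overlap each other and $R$ in any way.

The *basic infeasible path inequality* of an infeasible path $(v_1,\dots,v_m)$ in the graph $(N,A)$, where $m\ge2$, is

$$\sum_{h=1}^{m-1}x_{v_h,v_{h+1}}\le m-2. \tag{5}$$

### 3.2 Reachability inequalities

A set $T\subseteq C$ is *conflicting* if no feasible route visits two of its nodes. Let $A_T^-$ be the set of arcs that some feasible route traverses before visiting a node of $T$, and let $A_T^+$ be the set of arcs that some feasible route traverses after visiting one. For $T\subseteq S\subseteq C$ with $T$ conflicting, the *reachability inequalities* are

$$x(\delta^-(S)\cap A_T^-)\ge|T|,\qquad\qquad x(\delta^+(S)\cap A_T^+)\ge|T|. \tag{6}$$

### 3.3 Precedence inequalities

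For $i\in P$, let $A_i$ be the set of arcs that some feasible route traverses between $i$ and $n+i$. Let $S\subseteq N$ contain $i$ and $2n+1$, but neither $0$ nor $n+i$. The *strengthened precedence inequality* is

$$x(\delta^+(S)\cap A_i)\ge1. \tag{7}$$

Because $x\ge0$, it implies the *precedence inequality* $x(\delta^+(S))\ge1$. For the same reason, (6) and (7) imply the versions in which $A_T^-$, $A_T^+$ and $A_i$ are replaced by supersets, such as those obtained by testing the feasibility of partial routes only.

## 4 Relationship Between the Relaxations and the Inequalities

Parts (a) and (b) of the theorem are obtained by choosing the sets $U$ and $B$ in the following lemma.

**Lemma 1.** Let $U\subseteq C$ and $B\subseteq A$. If every route in $\Omega$ traverses arcs of $B$ at least as many times as it visits nodes of $U$, then $x(B)\ge|U|$.

**Proof.**

$$x(B)=\sum_{r\in\Omega}y_r\sum_{(u,v)\in B}\psi_{uvr}\ \ge\ \sum_{r\in\Omega}y_r\sum_{v\in U}a_{vr}=|U|.\qquad\square$$

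For a fork inequality, $B$ consists of the arcs by which a route can escape from the fork.

**Proposition 1.** The relaxation with SP1 routes implies inequalities (3), (4) and (5).

**Proof.** Consider (3). Put $T_h'=T_h\cup\{k_{h+1}\}$ for $h<\rho$ and $T'_\rho=T_\rho$. Let $B$ be the union of the sets

$$B_0=\{(i,k_1)\in A: i\notin S\},\qquad B_h=\{(k_h,j)\in A: j\notin T'_h\}\quad(h=1,\dots,\rho).$$

By (2), the left-hand side of (3) equals

$$\sum_{i\in S}x_{i,k_1}+\sum_{h=1}^{\rho}\sum_{j\in T'_h}x_{k_h,j}=\sum_{h=0}^{\rho}\bigl(1-x(B_h)\bigr)\le\rho+1-x(B).$$

It therefore suffices to show that $x(B)\ge1$. An SP1 route visits $k_1$ at most once, so by Lemma 1 with $U=\{k_1\}$ we only need to find one arc of $B$ on each feasible route through $k_1$.

Such a route contains a subpath $(i,k_1,\dots,k_h,j)$. Choose it with $h\le\rho$ as large as possible. This subpath is not infeasible, so $i\notin S$ or $j\notin T_h$. If $i\notin S$, then $(i,k_1)\in B_0$. If $j\notin T_h$, then $j\notin T'_h$ by the maximality of $h$, and $(k_h,j)\in B_h$. This proves (3).

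The argument used only that the routes are elementary, begin and end outside $C$, and cover each node of $C$ with total weight one. These properties are preserved when all arcs, routes and paths are reversed, and reversal turns (4) and its hypothesis into (3) and its hypothesis. Hence (4) holds too.

For $m\ge3$, inequality (5) is the case of (3) in which $R=(v_2,\dots,v_{m-1})$, $S=\{v_1\}$, $T_\rho=\{v_m\}$ and the other sets $T_h$ are empty. For $m=2$, it says that an arc lying on no feasible route carries no flow. $\square$

**Proposition 2.** The relaxation with SP1 routes implies the reachability inequalities (6).

**Proof.** A feasible route that visits $T$ does so exactly once, and both of its ends lie outside $S\supseteq T$. It must enter $S$ before this visit, by an arc of $\delta^-(S)\cap A_T^-$, and leave $S$ afterwards, by an arc of $\delta^+(S)\cap A_T^+$. Apply Lemma 1 with $U=T$ to each of these two arc sets. $\square$

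This completes part (a). Part (b) is the next proposition.

**Proposition 3.** The relaxations with SP1 routes and with SP2 routes both imply (7), and hence the precedence inequalities.

**Proof.** On any route, each visit to $i$ starts a segment that ends at the next visit to $n+i$, and these segments do not overlap. Each of them begins in $S$ and ends outside $S$, so it traverses an arc $(u,v)\in\delta^+(S)$. Provided that $(u,v)\in A_i$, Lemma 1 with $U=\{i\}$ and $B=\delta^+(S)\cap A_i$ gives (7).

For an SP1 route, $(u,v)\in A_i$ by definition. For an SP2 route, call a visit to a pickup node together with the next visit to its delivery node a *service*. Keep the depots, the service formed by the two ends of the segment, and the services containing the consecutive visits $u$ and $v$. Delete all other visits. Capacity is still respected because loads are non-negative, and time windows because of the triangle inequality.

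No request is served twice on the shortened route. Indeed, the segment meets $i$ and $n+i$ only at its ends, and if $u$ and $v$ belonged to different services of one request $j$, then $(u,v)$ would be $(n+j,j)\notin A$. The shortened route is thus feasible, and it traverses $(u,v)$ between $i$ and $n+i$. $\square$

The deletion argument justifies a fact that Ropke and Cordeau state without proof, namely that SP2 routes use only arcs of $A_i$ between $i$ and $n+i$. It is the only place where the triangle inequality and the sign of the loads are needed.

**Proposition 4.** There is an instance in which the relaxation with SP2 routes has a solution violating an inequality of each of the forms (3), (4) and (5), and of both forms in (6).

**Proof.** Take $n=2$, unit loads, unit travel times, $Q=2$ and the time window $[0,9]$ at every node. Giving weight $1/2$ to the SP2 route $(0,1,3,2,4,1,3,2,4,5)$ solves (1).

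The path $(3,2,4,1)$ is infeasible, since it places delivery $3$ before pickup $1$. Its inequality (5) is $x_{32}+x_{24}+x_{41}\le2$, and the left-hand side equals $5/2$. With $R=(2,4)$, the same inequality is (3) for $S=\{3\}$, $T_1=\emptyset$, $T_2=\{1\}$, and it is (4) for $S_1=\{3\}$, $S_2=\emptyset$, $T=\{1\}$. Finally, $x(\delta^-(C))=x(\delta^+(C))=1/2$, so both inequalities (6) fail for $S=C$ and $T=\{1\}$. $\square$

This is part (c), and the theorem is proved.

Ropke and Cordeau also remark that neither relaxation implies the strengthened infeasible path, rounded capacity or 2-path inequalities. One example confirms all three statements. Take the data above with $n=3$, and change the time window of node $4$ to $[0,3]$. Giving weight $1/2$ to each of the feasible routes

$$(0,1,2,4,5,7),\qquad(0,2,3,5,6,7),\qquad(0,1,3,4,6,7)$$

solves (1) for both choices of $\Omega$. The path $(1,2,3,4)$ joins a pickup to its own delivery and violates a time window. For such a path the strengthened inequality lowers the right-hand side of (5) by one, giving $x_{12}+x_{23}+x_{34}\le1$. Since the three loads do not fit in a vehicle together, the rounded capacity and 2-path inequalities for the set $P$ both read $x(\delta^+(P))\ge2$. Both left-hand sides equal $3/2$, so all three inequalities are violated.

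## 5 Conclusions

The fork, reachability and precedence inequalities hold in the elementary set partitioning relaxation for a common reason: every route that visits certain nodes is forced to use certain arcs. The last two families are already written in this form, and the degree equations reduce the fork inequalities to it. This reduction replaces the subpath decomposition and arc counting of the original proof.

The proofs of Propositions 1 and 2 do not depend on what makes a route feasible. They therefore remain valid under further restrictions on individual routes, such as ride time limits or loading rules, as long as the columns are elementary and satisfy those restrictions.
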